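# A short convergence proof for a nonmonotone damped Gauss-Newton method for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong showed that every accumulation point of a nonmonotone damped Gauss-Newton method for the nonlinear complementarity problem (NCP) is a stationary point of the merit function, provided that the data are continuously differentiable and the damping satisfies one of three conditions. We give a shorter, self-contained proof under the same hypotheses. The elementary lemma that makes the line search terminate at an iterate is applied once more at the accumulation point, and the step-size it produces there is acceptable along a subsequence. No analysis of rejected or vanishing step-sizes is needed. For damping proportional to a power of the residual, we also include a proof of superlinear convergence to an accumulation point whose generalized Jacobians are all nonsingular.

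**Keywords:** nonlinear complementarity problem, Gauss-Newton method, nonmonotone line search, global convergence.

## 1. Introduction

Given a continuously differentiable map $F:\mathbb{R}^n\to\mathbb{R}^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0. \tag{1}$$

Damped Gauss-Newton methods (e.g., [8, 11]) rewrite (1) as a nonsmooth equation and reduce its squared residual $\psi$ by a line search. Dong [5] combined such a method with an averaged nonmonotone line search of the Zhang-Hager type [13]. The main theorem of [5], restated as Theorem 3.1 below, says that accumulation points are stationary for $\psi$ under any one of three conditions on the damping.

One class of proofs for results of this kind studies the last step-size rejected by the line search. The standard example is the theorem on gradient-related directions [2, Proposition 1.2.1], which is applied to a monotone Levenberg-Marquardt method in [3]. One verifies that the directions are gradient related, shows that the step-sizes vanish near a nonstationary limit, and applies the mean value theorem to the rejected steps. The proof in [5] also belongs to this class. It distinguishes whether the step-sizes tend to zero, and then whether the damping parameters do.

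A second class bounds the step-sizes from below through a quadratic upper estimate for the objective. This is done for the averaged line search in [1], for smooth equations with Lipschitz Jacobian, and in [9], for upper-$\mathcal C^2$ objectives. These regularity assumptions are not among the hypotheses of Theorem 3.1.

In this paper, we prove Theorem 3.1 with neither rejected steps nor quadratic estimates. The Gauss-Newton equation passes to the limit, so we can run the line search at the accumulation point itself. This produces one fixed step-size, which remains acceptable nearby by continuity. A single lemma therefore gives both the well-definedness of the method and its global convergence.

Carrying a step-size from a limit point to its neighbours is a classical device, which we take from Polak's treatment of the Armijo gradient method [10]. There the direction is a continuous function of the point. Here it need not be, so we apply the device to pairs consisting of a point and a direction. The monotonicity of the reference values goes back to [13]. Our contribution is the shorter proof, which consists of Lemmas 2.1 and 2.2 and the proofs of Theorems 2.1 and 3.1. For completeness, the rest of Section 3 proves the other convergence statements of [5], for which that paper relies on [8, 11].

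## 2. The nonmonotone damped Gauss-Newton method

### 2.1 The reformulation of the NCP

The Fischer-Burmeister function $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. Put

$$H_i(x):=\phi(x_i,F_i(x)),\quad i=1,\dots,n,\qquad \psi(x):=\tfrac12\|H(x)\|^2. \tag{2}$$

The solutions of (1) are then the zeros of $H$.

The map $H$ is locally Lipschitz. Its generalized Jacobian $\partial H(x)$ is the convex hull of all limits of $H'(y)$ as $y\to x$ through points where $H$ is differentiable. It is nonempty by Rademacher's theorem, and its elements are bounded in norm by any Lipschitz constant of $H$ near $x$.

The next lemma is well known (see [7, 8]), and we include its proof.

**Lemma 2.1.** *The function $\psi$ is continuously differentiable, and $\nabla\psi(x)=V^TH(x)$ for all $x\in\mathbb{R}^n$ and $V\in\partial H(x)$.*

**Proof.** The function $\phi$ is Lipschitz, vanishes at the origin and is smooth elsewhere. Hence $\phi^2$ has derivative zero at the origin, and its gradient $2\phi\nabla\phi$ at other points tends to zero there. So $\phi^2$ and $\psi$ are continuously differentiable. Wherever $H$ is differentiable, the chain rule gives $\nabla\psi(y)=H'(y)^TH(y)$. Taking limits and convex combinations gives the formula. □

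### 2.2 The algorithm

The method of [5] reads as follows.

**Algorithm NDGNM**

**Step 1.** Fix $x^0\in\mathbb{R}^n$, $\gamma\in(0,1/2)$, $\eta\in(0,1)$, $\tau>0$ and weights $\tau_k\in(\tau,1]$. Let $T:=\{1,\eta,\eta^2,\dots\}$, $R_0:=\psi(x^0)$ and $k:=0$.

**Step 2.** Pick $V_k\in\partial H(x^k)$ and form $g_k:=V_k^TH(x^k)=\nabla\psi(x^k)$. Terminate if $g_k=0$.

**Step 3.** With a damping parameter $\mu_k>0$, obtain $d_k$ from

$$B_kd_k=-g_k,\qquad B_k:=V_k^TV_k+\mu_kI. \tag{3}$$

**Step 4.** Let $\lambda_k$ be the largest $t\in T$ for which

$$\psi(x^k+td_k)\le R_k+\gamma t\,g_k^Td_k. \tag{4}$$

**Step 5.** Put $x^{k+1}:=x^k+\lambda_kd_k$ and $R_{k+1}:=(1-\tau_k)R_k+\tau_k\psi(x^{k+1})$. Increase $k$ by one and return to Step 2.

The following lemma allows singular matrices, so it can be used at a limit point as well as at an iterate.

**Lemma 2.2.** *Let $B$ be symmetric positive semidefinite, and suppose that $Bd=-\nabla\psi(x)\ne0$. Then $\nabla\psi(x)^Td<0$, and some $t\in T$ satisfies*

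$$\psi(x+td)<\psi(x)+\gamma t\,\nabla\psi(x)^Td. \tag{5}$$

**Proof.** Since $Bd\neq0$, we have $\nabla\psi(x)^Td=-\|B^{1/2}d\|^2<0$. As $t\downarrow0$, the quotient $(\psi(x+td)-\psi(x))/t$ tends to $\nabla\psi(x)^Td$, which is less than $\gamma\nabla\psi(x)^Td$. □

**Theorem 2.1.** *Algorithm NDGNM is well defined, every iterate satisfies $0\le\psi(x^k)\le R_k$, and every completed iteration satisfies*

$$R_{k+1}-R_k\le\tau\gamma\lambda_k\,g_k^Td_k<0. \tag{6}$$

**Proof.** Suppose that $\psi(x^k)\le R_k$, as is the case for $k=0$, and that $g_k\ne0$. The matrix $B_k$ is positive definite, so $d_k$ exists. By Lemma 2.2, $g_k^Td_k<0$ and some $t\in T$ satisfies (4). Thus $\lambda_k$ exists, and

$$\psi(x^{k+1})-R_k\le\gamma\lambda_k\,g_k^Td_k<0.$$

Multiplying by $\tau_k>\tau$ gives (6). Finally, $R_{k+1}$ is a convex combination of $\psi(x^{k+1})$ and the larger number $R_k$, so $\psi(x^{k+1})\le R_{k+1}$. □

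## 3. Convergence analysis

If the algorithm terminates, it does so at a stationary point of $\psi$. From now on, $\{x^k\}$ is an infinite sequence generated by Algorithm NDGNM.

**Theorem 3.1** (Global convergence)**.** *Suppose that one of the following holds:*

*(i) the sequences $\{\mu_k\}$ and $\{d_k\}$ are bounded;*

*(ii) $\tilde\mu<\mu_k<\bar\mu$ for all $k$, with constants $\bar\mu>\tilde\mu>0$;*

*(iii) $\mu_k=\alpha\|H(x^k)\|^\beta$ for all $k$, with constants $\alpha,\beta>0$.*

*Then every accumulation point $x^*$ of $\{x^k\}$ satisfies $\nabla\psi(x^*)=0$. If $\partial H(x^*)$ contains a nonsingular matrix, then $x^*$ solves the NCP.*

**Proof.** Suppose that $x^k\to x^*$ along an infinite index set $K$ and that $g^*:=\nabla\psi(x^*)\neq0$. In particular, $H(x^*)\ne0$.

Along $K$ we have $g_k\to g^*$, and $V_k$ is bounded. So are $\mu_k$ and $d_k$. Under (i) this is assumed. Under (ii) or (iii), $\mu_k$ is bounded above and away from zero along $K$, and $\|d_k\|\le\|g_k\|/\mu_k$ by (3). We may therefore shrink $K$ so that $d_k\to d^*$ and $B_k\to B^*$.

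The matrix $B^*$ is symmetric positive semidefinite and $B^*d^*=-g^*\ne0$. By Lemma 2.2, $(g^*)^Td^*<0$, and (5) holds at $(x^*,d^*)$ for some fixed $t\in T$. Both sides of (5) are continuous in $(x,d)$, so it also holds at $(x^k,d_k)$ for all large $k\in K$. Since $\psi(x^k)\le R_k$, this $t$ satisfies (4), and hence $\lambda_k\ge t$. For these $k$, (6) gives

$$R_{k+1}-R_k\le\tau\gamma t\,g_k^Td_k\longrightarrow\tau\gamma t\,(g^*)^Td^*<0.$$

But $\{R_k\}$ is decreasing and nonnegative, so $R_{k+1}-R_k\to0$. This contradiction proves that $\nabla\psi(x^*)=0$.

If $V\in\partial H(x^*)$ is nonsingular, then $V^TH(x^*)=\nabla\psi(x^*)=0$ gives $H(x^*)=0$. □

**Remark 3.1.** Besides the two case distinctions, this proof dispenses with three further ingredients of the proof in [5]: the convergence of $\{\psi(x^k)\}$, the closedness of the graph of $\partial H$, and the limit of difference quotients at moving base points. Unlike the gradient-related argument, it uses neither the mean value theorem nor an estimate of $g_k^Td_k$ in terms of $\|g_k\|$. It also shows that (i), (ii) or (iii) is needed only along one subsequence converging to $x^*$, and that any $\gamma\in(0,1)$ will do for Theorem 3.1.

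We turn to the rate of convergence. The next lemma gives the known form of $\partial H$ and the known semismoothness estimate (see [7, 8]). Write $G_i(x):=(x_i,F_i(x))^T$, so that $H_i=\phi\circ G_i$. Let $D\subset\mathbb{R}^2$ be the closed disc of radius one centred at $(-1,-1)^T$.

**Lemma 3.1.** (a) *If $V\in\partial H(x)$, then the $i$-th row of $V$ equals $p^TG_i'(x)$ for some $p\in D$ with $p^TG_i(x)=H_i(x)$.*

(b) *If $H(x^*)=0$, then $H(x)-V(x-x^*)=o(\|x-x^*\|)$ as $x\to x^*$, uniformly in $V\in\partial H(x)$. If $F'$ is Lipschitz near $x^*$, the right-hand side can be replaced by $O(\|x-x^*\|^2)$.*

**Proof.** (a) Let $H$ be differentiable at $y$. Then so is $\|G_i(x)\|=H_i(x)+x_i+F_i(x)$. If $G_i(y)=0$, this function would have a minimum at $y$, and hence derivative zero. That is impossible, because it is at least $|x_i|=|x_i-y_i|$. So $z:=G_i(y)\neq0$, and the claim holds for $H'(y)$ with

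$$p=\nabla\phi(z)=z/\|z\|-(1,1)^T.$$

Since $D$ is compact and convex, the claim is preserved by limits and convex combinations.

(b) For a continuously differentiable map $f$, the remainder

$$f(x)-f(x^*)-f'(x)(x-x^*)$$

is $o(\|x-x^*\|)$, and it is $O(\|x-x^*\|^2)$ if $f'$ is Lipschitz near $x^*$. If $G_i(x^*)\ne0$, then $\phi$ is smooth near $G_i(x^*)$, and the $i$-th component of $H(x)-V(x-x^*)$ is this remainder for $f=H_i$. If $G_i(x^*)=0$, then by (a) that component is $p^T$ times the remainder for $f=G_i$, with $p\in D$. □

The proof of the next theorem follows the usual pattern for semismooth Gauss-Newton methods (cf. [6, 11]). It uses the standard fact that the generalized Jacobian of a locally Lipschitz map has a closed graph [4, Proposition 2.6.2].

**Theorem 3.2** (Local superlinear/quadratic convergence)**.** *Let (iii) hold, and let $x^*$ be an accumulation point of $\{x^k\}$ such that every matrix in $\partial H(x^*)$ is nonsingular. Then $\lambda_k=1$ for all large $k$, and $x^k\to x^*$ superlinearly. If, in addition, $F'$ is Lipschitz near $x^*$ and $\beta\ge1$, the convergence is quadratic.*

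**Proof.** By Theorem 3.1, $H(x^*)=0$. Since $\partial H$ is locally bounded with closed graph, the matrices $V\in\partial H(x)$ are invertible for $x$ near $x^*$, with $V$ and $V^{-1}$ uniformly bounded. For such $x$ and $V$, put

$$s:=x-x^*,\quad r:=H(x)-Vs,\quad \mu:=\alpha\|H(x)\|^\beta,\quad B:=V^TV+\mu I,\quad d:=-B^{-1}V^TH(x).$$

The following estimates hold as $s\to0$, uniformly in $V$. We have $\|B^{-1}\|\le\|V^{-1}\|^2$ and $\mu=O(\|s\|^\beta)$, and $r=o(\|s\|)$ by Lemma 3.1. Hence

$$s+d=B^{-1}(\mu s-V^Tr)=O(\|s\|^{1+\beta}+\|r\|)=o(\|s\|). \tag{7}$$

From $s=V^{-1}(H(x)-r)$ we get $\|s\|=O(\|H(x)\|)$. Therefore $\|H(x+d)\|=O(\|s+d\|)=o(\|H(x)\|)$. As $\gamma<1/2$, there is a ball centred at $x^*$ on which

$$\|s+d\|\le\tfrac12\|s\|,\qquad \psi(x+d)\le(1-2\gamma)\psi(x). \tag{8}$$

Next, $\|V_kd_k\|^2\le d_k^TB_kd_k=-g_k^Td_k$, so

$$0\le\|H(x^k)+V_kd_k\|^2\le2\psi(x^k)+g_k^Td_k.$$

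Whenever $x^k$ lies in the ball, this and (8) give

$$\psi(x^k+d_k)\le\psi(x^k)-2\gamma\psi(x^k)\le R_k+\gamma g_k^Td_k.$$

Thus $\lambda_k=1$ and $\|x^{k+1}-x^*\|\le\frac12\|x^k-x^*\|$. Some iterate enters the ball, so all later iterates stay in it and converge to $x^*$. Both rates now follow from (7) and Lemma 3.1 (b). □

Finally, we treat the case where $F$ is a uniform $P$-function, that is, for some $c>0$,

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge c\|x-y\|^2\quad\text{for all }x,y\in\mathbb{R}^n. \tag{9}$$

The properties of $H$ needed here are known [7, 8], and we verify them directly.

**Theorem 3.3.** *Let $F$ satisfy (9). Then $\{x^k\}$ is bounded, and every matrix in $\partial H(x)$ is nonsingular for every $x$. If (iii) also holds, then $\{x^k\}$ converges superlinearly to the unique solution of the NCP. The convergence is quadratic if, moreover, $\beta\ge1$ and $F'$ is Lipschitz near the solution.*

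**Proof.** We first check that $|\min(a,b)|\le2|\phi(a,b)|$, a weak form of an inequality of Tseng [12]. Assume $a\le b$. If $a\le0$, then $\phi(a,b)\ge|a|$. If $a>0$, then

$$|\phi(a,b)|=\frac{2ab}{\sqrt{a^2+b^2}+a+b}\ge \frac a2.$$

Since $\psi(x^k)\le R_0$, the componentwise minima $w^k:=\min(x^k,F(x^k))$ are therefore bounded. For each $i$ we have $(x_i^k-w_i^k)(F_i(x^k)-w_i^k)=0$. So (9), applied to $x^k$ and $w^k$, gives $c\|x^k-w^k\|\le\|w^k-F(w^k)\|$. Hence $\{x^k\}$ is bounded.

Let $V\in\partial H(x)$ and $v\ne0$. Taking $y=x+hv$ in (9), dividing by $h^2$ and letting $h\to0$, we find an index $i$ with $v_i(F'(x)v)_i>0$. The two entries of $G_i'(x)v$ are thus nonzero and of the same sign. Every $p\in D$ is nonzero with nonpositive entries, so $(Vv)_i\neq0$ by Lemma 3.1 (a). Hence $V$ is nonsingular.

Under (iii), Theorems 3.1 and 3.2 now give convergence to a solution at the stated rates. Any two solutions $x,y$ satisfy $(x_i-y_i)(F_i(x)-F_i(y))\le0$ for all $i$, so they coincide by (9). □
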